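# The Complexity of Learning Graphs from Smooth Signals: Almost-Linear Time for the Static Model, Linear Programming for Two ℓ₁-Coupled Time Slots

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-degree model is a standard tool for learning static and time-varying graphs from smooth signals. One first-order method is known to converge at a local linear rate on all of its common variants, but this does not determine the cost of solving them. We show that the variants fall into two classes. Up to factors polynomial in the number of bits of data and accuracy, the static model can be solved in almost-linear time for all parameter values. If the data vectors have bounded doubling dimension, then the time per signal is almost linear in the number of edges of the *learned* graph, although every pair of nodes is allowed. Both results extend to Tikhonov temporal regularization, with an overhead that depends on the ratio of two regularization parameters and, for the second result, on the number of time slots. In contrast, the model with $\ell_1$ temporal regularization and a given set of candidate edges is equivalent to general linear programming under nearly-linear-time reductions. This holds already for two time slots with one signal each. With the structured temporal regularizer, it holds for graphs on 72 nodes with every pair allowed.**

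***Index Terms*—Graph learning, graph signal processing, computational complexity, safe screening, minimum-cost flow, linear programming**

## I. Introduction

Most tools of graph signal processing take a graph as input, and in many applications this graph must first be inferred from data. A popular approach is to select a graph on which the observed signals are smooth by solving a convex program. The program has one variable for each pair of nodes and each time slot, so its cost limits the size of the networks that can be studied.

Wang, Yao, and So [1] placed the static model and three time-varying models in one formulation, and proved that a proximal ADMM converges locally linearly on each of them. Their work leads to two questions. How fast can the formulation be solved when the dependence on all parameters is counted? Are the four models equally hard?

### A. Models for Learning Graphs from Smooth Signals

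Suppose that $n$ signals on $m\ge2$ nodes are observed over $T$ time slots, with $n_t\ge1$ signals in slot $t$. Let $x_i^t\in\mathbb R^{n_t}$ collect the values at node $i$ in slot $t$, and put
$$c_{ij}^t:=2\|x_i^t-x_j^t\|_2^2 .$$
Let $\mathcal E$ be a set of *candidate pairs* that covers every node. In [1], $\mathcal E$ contains all pairs, while large-scale implementations use a sparse set [2]. For weights $w=(w_e^t)_{e\in\mathcal E,\,t\in[T]}$, let $d_i^t(w):=\sum_{e\ni i}w_e^t$. The problem is
$$\min_{w\ge0}\ F(w):=c^\top w-\alpha\sum_{t,i}\log d_i^t(w)+\beta\|w\|_2^2+\mathcal R(w),\tag{1}$$
where $\alpha,\beta>0$. The *static* model [3] has $T=1$ and $\mathcal R=0$. The *Tikhonov* [4], $\ell_1$ [5], and *structured* [6] models use, respectively,
$$\mathcal R(w)=\gamma\sum_{t<T}\|w^{t+1}-w^t\|_2^2,\tag{2}$$
$$\mathcal R(w)=\gamma\sum_{t<T}\|w^{t+1}-w^t\|_1,\tag{3}$$
$$\mathcal R(w)=\gamma\sum_{\{t,u\}\in\mathcal M}\|w^t-w^u\|_1.\tag{4}$$
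Here $\gamma\ge0$, and $\mathcal M$ is the edge set of a *temporal graph* on $[T]$. For (2) and (3), we let $\mathcal M$ be the chain.

### B. Existing Optimization Methods

Problem (1) has been treated by primal–dual splitting [3]–[5], dual proximal gradient [7], majorization-minimization [8], and proximal ADMM [1]. With all pairs allowed, one iteration of these methods takes order $Tm^2$ operations. The linear rate in [1] comes from an error bound. Neither the contraction factor nor the iteration at which it takes effect is bounded there in terms of the input.

To avoid the quadratic cost, Kalofolias and Perraudin [2] take $\mathcal E$ to be an approximate nearest-neighbor graph. This graph may miss edges of the all-pairs solution. Rules that discard only provably zero variables are known as *safe screening* in sparse regression [9].

Minimum-cost flow, including versions with convex costs, can be solved in almost-linear time [10], [11]. Total variation problems with a separable convex loss also reduce to flow computations [12]. On the other hand, two-commodity flow is equivalent to linear programming (LP) [13], [14], and the Newton systems of isotropic total variation problems are as hard as general linear systems [15]. General LPs can be solved in matrix multiplication time [16], [17]. We are not aware of a subquadratic high-accuracy algorithm even for general sparse linear systems; see [18] for recent progress.

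### C. Our Contributions

The running times below omit factors polynomial in the number of bits of data and accuracy. Let $\kappa:=1+4\gamma/\beta$, with $\kappa=1$ for the static model.

- We solve the static model in time almost linear in its number of variables, for all data and parameters. For the Tikhonov model the time grows by a factor $\sqrt\kappa$ (Theorem 1). In the static case, this is an application of almost-linear-time flow algorithms.
- We remove the quadratic cost without changing the solution. Suppose that all pairs are allowed, that the data vectors of each slot have doubling dimension at most $\delta$, and that the solution uses $s$ pairs. Then the static and Tikhonov models can be solved from the signals in time $2^{O(\delta)}(T\kappa)^{O(1)}(ns+s^{1+o(1)})$ (Theorem 2). The main ingredient is a safe screening rule whose number of surviving pairs we bound in terms of $s$.
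- We prove that the $\ell_1$ model with candidate pairs has the same running-time exponent as general LP, even with two slots and one signal per slot. The same holds for the structured model on 72 nodes with all pairs allowed (Theorem 3). Extending Theorem 2 to the two-slot $\ell_1$ model would therefore give an almost-linear-time LP algorithm (Corollary 1).

Thus, for two signals and $\beta=\gamma$, replacing (2) by (3) turns a problem solvable in time almost linear in its output into one as hard as LP. To our knowledge, these are the first almost-linear-time and the first LP-hardness results for (1).

The results concern worst-case, high-accuracy computation. The lower bounds are relative to LP, and we make no claim about the practical speed of the flow subroutine.

### D. Notation

We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The *size* of an instance is $\sigma:=|\mathcal E|(T+|\mathcal M|)$. An instance has *precision* $L$ if $\sigma\le2^L$ and the numbers $\alpha,\beta,\gamma,c_e^t$ are integer multiples of $2^{-L}$ of magnitude at most $2^L$. The input is $c$ unless we say that it is the signals. In that case the requirement applies to the signal entries, and $n\le 2^L$.

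To *solve* an instance means to list the nonzero entries of some $\hat w$ with $\|\hat w-w^*\|_2\le2^{-L}$, where $w^*$ is the minimizer. The notation $\tilde O$ hides a polynomial in $L$. A running time $X^{a+o(1)}$ means that time $O(X^{a+\epsilon})$ is achievable for every $\epsilon>0$.

A finite point set has *doubling dimension* at most $\delta$, where $\delta\ge1$, if each of its balls is covered by $2^\delta$ of its balls of half the radius. Every finite subset of $\mathbb R^k$ has doubling dimension $O(k)$.

### E. Paper Organization

Section II develops the algorithm, and Section III bounds its running time. Section IV proves the equivalence with LP, and Section V concludes. Supporting proofs are in the Appendix.

## II. Proposed Optimization Framework

### A. Problem Reformulation

The function $F$ is closed and strongly convex on the nonnegative orthant. Hence $w^*$ exists, is unique, and satisfies
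$$\beta\|w-w^*\|_2^2\le F(w)-F(w^*)\quad\text{for all }w\ge0.\tag{5}$$
Define
$$\lambda_i^t:=\alpha/d_i^t(w^*),\qquad r_{ij}^t:=\lambda_i^t+\lambda_j^t-c_{ij}^t .$$
The optimality conditions state that, for some $g\in\partial\mathcal R(w^*)$,
$$2\beta w_e^{*t}+g_e^t\ge r_e^t,\quad\text{with equality if }w_e^{*t}>0.\tag{6}$$

**Lemma 1.** *For each of the four models, and for costs $c$ of arbitrary sign, there is an integer $H=O(L)$, depending only on $L$, such that $2^{-H}\le d_i^t(w^*)\le2^H$ for all $i,t$.*

The proof is in Appendix A. We take $H$ large enough that $2^H\ge m$.

We now write the static model as a flow problem on the bipartite double cover of $\mathcal E$. Take a hub $o$ and two copies $i^+,i^-$ of each node.

- The arcs $o\to i^+$ and $i^-\to o$ carry a flow $f\in[2^{-H},2^H]$ at cost $-\alpha\log f$.
- For $e=\{i,j\}\in\mathcal E$, the arcs $i^+\to j^-$ and $j^+\to i^-$ carry a flow $f\in[0,2^H]$ at cost $c_ef+\beta f^2$.

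Let $\Phi(f)$ be the total cost of a circulation $f$. Sending $w_e^*$ along both arcs of each $e$ gives a feasible circulation of cost $2F(w^*)$. Conversely, given a feasible $f$, let $w_e$ be the average flow on the two arcs of $e$. Then $d_i(w)$ is the average flow on the two hub arcs of $i$, so $2F(w)\le\Phi(f)$ by convexity. By (5),
$$2\beta\|w-w^*\|_2^2\le\Phi(f)-\min\Phi.\tag{7}$$

We use the following result.

**Fact 1** ([11, Theorem 1.1]). *An exact minimum-cost flow in a network with $M$ arcs, integer capacities and demands bounded by $U$, and integer costs bounded by $U'$ can be computed deterministically in time $M^{1+o(1)}\log U\log U'$.*

**Proposition 1.** *The static model, with costs of arbitrary sign, can be solved deterministically in time $\tilde O(|\mathcal E|^{1+o(1)})$.*

Convex costs are also treated in [10, Section 10]. Appendix B gives a short direct reduction to Fact 1, in the spirit of the scaling methods of [19].

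### B. Algorithmic Development

For the rest of Sections II and III, $\mathcal R$ is given by (2). The static model is the case $T=1$, $\gamma=0$.

*1) Separating the slots:* Write $\beta\|w\|_2^2+\mathcal R(w)=\frac12w^\top Qw$. The eigenvalues of $Q$ lie in $[2\beta,2\beta\kappa]$. Let $P$ be the sum of the remaining terms of (1) and the indicator function of $w\ge0$. With $k_0:=\lceil\sqrt\kappa\rceil$ and $\tau:=1/(2\beta k_0)$, we use the Peaceman–Rachford map [20], [21]
$$\Psi(z):=(I-\tau Q)(I+\tau Q)^{-1}\big(2\operatorname{prox}_{\tau P}(z)-z\big).\tag{8}$$
Evaluating $\operatorname{prox}_{\tau P}(z)$ amounts to solving $T$ static problems with costs $c-2\beta k_0z$ and with $\beta k_0$ in place of $\beta$. Applying $(I+\tau Q)^{-1}$ amounts to solving one tridiagonal system for each pair.

*2) Discarding pairs:* Suppose that all pairs are allowed. Put
$$\nu:=2\alpha\beta\kappa,\qquad \varphi_i^t(h):=h\sum_{j\ne i}(h-c_{ij}^t)_+ .$$
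The function $\varphi_i^t$ is nondecreasing for $h>0$. Let $h_i^t$ be the smallest number $h=4^\ell$, $\ell\in\mathbb Z$, with $\varphi_i^t(h)>\nu$. We keep the pairs
$$\mathcal E_0:=\big\{\{i,j\}:\ c_{ij}^t\le2\max\{h_i^t,h_j^t\}\text{ for some }t\big\}.\tag{9}$$
In the static case, $\varphi_i(h)=\nu$ is the optimality equation of the one-node problem that [2] uses to select parameters. We show next that it also gives a safe rule for the full problem.

For (2), we have $g_e^t=2\gamma\sum_{u:|u-t|=1}(w_e^{*t}-w_e^{*u})\le4\gamma w_e^{*t}$. Hence (6) gives $(r_e^t)_+\le2\beta\kappa w_e^{*t}$. Summing over the pairs at node $i$ yields
$$\lambda_i^t\sum_{j\ne i}(r_{ij}^t)_+\le\nu.\tag{10}$$
At a slot where $w_e^{*t}$ is largest, $g_e^t\ge0$. Hence (6) also gives
$$2\beta\max_tw_e^{*t}\le\max_t\,(r_e^t)_+ .\tag{11}$$
By (10), $\varphi_i^t(\lambda_i^t)\le\nu$, so $\lambda_i^t<h_i^t$. By (11), a pair with a positive weight in any slot has $c_{ij}^t<\lambda_i^t+\lambda_j^t$ for some $t$, and so belongs to $\mathcal E_0$. Restricting (1) to $\mathcal E_0$ therefore leaves $w^*$ unchanged.

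**Algorithm 1** (static and Tikhonov models)

1. If the input is the signals and all pairs are allowed, compute $\mathcal E_0$ and the costs on $\mathcal E_0$, and set $\mathcal E\leftarrow\mathcal E_0$.
2. Starting from $z=0$, repeat $z\leftarrow\Psi(z)$ for $O(k_0L)$ iterations, using Proposition 1 and $O(L)$ bits of accuracy.
3. Return $\operatorname{prox}_{\tau P}(z)$, computed in the same way.

## III. Complexity Analysis of the Framework

### A. Almost-Linear Time in the Problem Size

**Theorem 1.** *The static and Tikhonov models can be solved deterministically in time $\tilde O(\sqrt\kappa\,\sigma^{1+o(1)})$.*

*Proof.* The eigenvalues of $\tau Q$ lie in $[1/k_0,k_0]$, and $2\operatorname{prox}_{\tau P}-I$ is nonexpansive. Thus $\Psi$ is a contraction with factor $q=(k_0-1)/(k_0+1)$. Since $-Qw^*\in\partial P(w^*)$, the point $z^*=(I-\tau Q)w^*$ satisfies $\operatorname{prox}_{\tau P}(z^*)=w^*$ and $\Psi(z^*)=z^*$.

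If each evaluation of $\Psi$ has error at most $\epsilon$, then after $k$ iterations
$$\|z-z^*\|_2\le q^k\|z^*\|_2+(k_0+1)\epsilon/2.$$
We have $k_0\le2^{O(L)}$ and, by Lemma 1, $\|z^*\|_2\le2^{O(L)}$. Since the proximal map is nonexpansive, $k=O(k_0L)$ and $\epsilon=2^{-O(L)}$ suffice.

The iterates are bounded by $2^{O(L)}$, so after rounding the static subproblems have precision $O(L)$. The tridiagonal systems are diagonally dominant with condition number at most $1+k_0$, so Gaussian elimination with $O(L)$-bit numbers is accurate enough. By Proposition 1, each iteration takes time $\tilde O(\sigma^{1+o(1)})$. ∎

### B. Almost-Linear Time in the Size of the Learned Graph

Let $s$ be the number of pairs to which $w^*$ gives positive weight in at least one slot. Since no node is isolated, $s\ge m/2$.

**Theorem 2.** *Consider the static or Tikhonov model with all pairs allowed and with the signals as input. Suppose that $\{x_i^t\}_{i\in[m]}$ has doubling dimension at most $\delta$ for every $t$. Then*
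$$|\mathcal E_0|\le2^{O(\delta)}\,T\,(mL+T\kappa^2s),\tag{12}$$
*and Algorithm 1 solves the instance deterministically in time*
$$\tilde O\big(2^{O(\delta)}(T\kappa)^{O(1)}(ns+s^{1+o(1)})\big).$$
*The algorithm needs to know neither $\delta$ nor $s$.*

In particular, if $n$ and $\gamma/\beta$ are bounded, then the time is $\tilde O(s^{1+o(1)})$ with no assumption on the signals.

The proof rests on two lemmas, both under the hypotheses of the theorem. Put $C:=2^{6\delta+1}$. The first lemma shows that few nodes with a large threshold can lie near a given node.

**Lemma 2.** *For every slot $t$, node $j$, and $h>0$,*
$$\#\{i:\ \varphi_i^t(h)\le\nu,\ c_{ij}^t\le288h\}\le C(1+\nu/h^2).$$

The second shows that a node with a small multiplier has many neighbors in the learned graph. Let $s_j$ be the number of pairs at $j$ among those counted by $s$, so that $\sum_js_j=2s$.

**Lemma 3.** *For every slot $t$ and node $j$, we have $\nu/(\lambda_j^t)^2\le72\,CT\kappa^2s_j$.*

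Both lemmas are proved in Appendix C.

*Proof of Theorem 2.* Fix a slot and drop its index. We have $\varphi_i(h)\le mh^2$, and $\varphi_i(h)>\nu$ whenever $h>\max_jc_{ij}+\sqrt\nu$. So all thresholds $h_i$ lie in a known range of $O(L)$ powers of $4$, which we call *levels*.

Let $\mathcal Z$ be the set of triples $(i,j,h)$ in which $h$ is a level, $h_j\le h\le h_i$, and $c_{ij}\le72h$. If $h\le h_i$, then $\varphi_i(h/4)\le\nu$. By Lemma 2 applied at $h/4$, each $(j,h)$ occurs in at most $C(1+16\nu/h^2)$ triples. Sum over $h\ge h_j$ and over $j$, and use $h_j>\lambda_j$ and Lemma 3. This gives
$$|\mathcal Z|\le C\sum_jO\big(L+\nu/h_j^2\big)\le2^{O(\delta)}(mL+T\kappa^2s).\tag{13}$$
A pair selected by this slot in (9), labeled so that $h_i\ge h_j$, gives the triple $(i,j,h_i)\in\mathcal Z$. Summing over the slots proves (12).

Appendix D builds, with $2^{O(\delta)}mL$ distance evaluations, a structure with the following property. Given a node $i$ and a level $h$, it lists a set of nodes that contains every $j$ with $c_{ij}\le2h$ and no $j$ with $c_{ij}>72h$. The time is proportional to the length of the list.

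For each $i$, we query the levels in increasing order and evaluate $\varphi_i(h)$ from the list, stopping at $h_i$. The final lists determine the selected pairs. The work is proportional to the number of triples $(i,j,h)$ with $h\le h_i$ and $c_{ij}\le72h$. Those with $h\ge h_j$ belong to $\mathcal Z$. If $h<h_j$, put $h'=\min\{h_i,h_j\}\ge h$. Then $(i,j,h')$ or $(j,i,h')$ belongs to $\mathcal Z$, and each triple of $\mathcal Z$ is charged $O(L)$ times in this way.

Thus the queries use $O(L|\mathcal Z|)$ distance evaluations, each taking time $\tilde O(n_t)$. The costs on $\mathcal E_0$ are computed in time $\tilde O(n|\mathcal E_0|)$. The result now follows from (12), (13), and Theorem 1. ∎

## IV. Equivalence with Linear Programming

An *LP of size $N$ and precision $L\ge\log_2N$* consists of integer data $A,b,q$ of magnitude at most $2^L$ for which $\{z\in[0,1]^k:Az\le b\}$ is nonempty. Here $N$ is the total number of rows, columns, and nonzeros of $A$. To solve it means to find $z\in[0,1]^k$ with $Az\le b+2^{-L}\mathbf 1$ such that $q^\top z$ exceeds the minimum over this polytope by at most $2^{-L}$. Any feasible LP with variables bounded by $2^{O(L)}$ takes this form after rescaling.

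**Theorem 3.** *For every $a\ge1$, the following are equivalent.*

1. *LPs can be solved in time $\tilde O(N^{a+o(1)})$.*
2. *Problem (1), with any candidate set and any of the regularizers (2)–(4), can be solved in time $\tilde O(\sigma^{a+o(1)})$.*
3. *The $\ell_1$ model with $T=2$, one integer signal per slot, $\beta=\gamma=56$, and at most $3m$ candidate pairs can be solved in time $\tilde O(m^{a+o(1)})$.*
4. *The structured model with $m=72$, all pairs allowed, $\beta=\gamma=8$, and a temporal graph of maximum degree at most three can be solved in time $\tilde O(T^{a+o(1)})$.*

**Corollary 1.** *Suppose that the $\ell_1$ model with $T=2$, one signal per slot, $\beta=\gamma$, and all pairs allowed can be solved from the signals in time $\tilde O(s^{a+o(1)})$, where $a\geq 1$. Then LPs can be solved in time $\tilde O(N^{a+o(1)})$.*

In the hard instances, $\alpha$ is small. It is inverse polynomial in $N$ when $L=O(\log N)$.

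Encoding LPs by flows with equality side constraints goes back to Itai [13]; see also [14]. The difficulty here is that (1) has no equality constraints and no edge-dependent parameters. With all pairs allowed and one signal per slot, the whole construction must be expressed by placing the nodes on two lines.

### A. From Linear Programs to Coupled Matchings

An *elementary system* has variables in $[0,1]$ and equations of the forms $z_a+z_b=z_c$ and $z_a=1$, where indices may repeat. An *$\eta$-solution* is a point of the unit cube that violates each equation by at most $\eta$. The following standard step (cf. [13], [14]) is proved in Appendix E.

**Lemma 4.** *An LP can be solved in time $\tilde O(N)$ plus $O(L)$ calls to a procedure that finds a $2^{-O(L)}$-solution of an elementary system with $O(NL)$ equations. The procedure needs to succeed only on systems that have an exact solution.*

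Fix an elementary system with $N$ equations. Order the occurrences of each variable cyclically, and let $o^+$ be the successor of the occurrence $o$. For each $o$ and each $p\in\{1,2\}$, create three *links* $X_{o,p},Y_{o,p},Z_{o,p}$, each consisting of two new nodes. For each equation $z_a=1$ and each $p$, create two further nodes, called a *free pair*.

We group the nodes into *blocks* of two kinds. Within a block, each node has a position in $\{0,\dots,9\}$, as listed in Table I.

**TABLE I: Blocks and positions**

| Kind | Block | One for each | Positions |
|---|---|---|---|
| 1 | twin | $o$ | $Z_{o,1}$ at $0,3$; $Z_{o,2}$ at $1,4$ |
| 1 | ring | $o$ | $Y_{o,2}$ at $0,7$; $Y_{o^+,1}$ at $1,8$ |
| 1 | sum | $p$ and equation $z_a+z_b=z_c$, with occurrences $o_a,o_b,o_c$ | $X_{o_a,p}$ at $0,7$; $X_{o_c,p}$ at $1,8$; $X_{o_b,p}$ at $2,9$ |
| 1 | unit | $p$ and equation $z_a=1$, with occurrence $o$ | $X_{o,p}$ at $1,8$; the free pair at $0,9$ |
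| 2 | fan | $(o,p)$ | $X_{o,p}$ at $0,3$; $Y_{o,p}$ at $4,7$; $Z_{o,p}$ at $1,8$ |
| 2 | anchor | free pair | the free pair at $0,1$ |

There are $O(N)$ nodes and blocks. The table gives the following properties.

- **(B1)** Each node lies in exactly one block of each kind. Each block has two, four, or six nodes and meets at most three other blocks.
- **(B2)** Two distinct blocks that meet share exactly one link or one free pair.
- **(B3)** The positions of a link differ by $3$ in one of its blocks and by $7$ in the other. Those of a free pair differ by $9$ and by $1$.

A *step* is a pair of nodes at consecutive positions in a block. We view each block as a graph whose edges are its links and steps.

An *$\eta$-weighting* gives nonnegative weights to the edges of every block, subject to two conditions. Each weighted degree in each block is within $\eta$ of $1$, and the two weights received by each link differ by at most $\eta$.

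**Lemma 5.** *If the system has an exact solution, then a $0$-weighting exists. Conversely, given an $\eta$-weighting, choose one link of each variable. Assign to that variable one minus the weight of the link in its block of kind 1, clipped to $[0,1]$. The result is an $O(N\eta)$-solution.*

The proof is in Appendix F.

### B. Enforcing the Matchings with the Logarithmic Barrier

Let $\mathcal R$ be (3) or (4) with $\gamma>0$. Fix $\lambda_0\ge29$ and define
$$\Lambda(\omega):=\sum_{t,e}(c_e^t-2\lambda_0)\,\omega_e^t+\mathcal R(\omega).$$
Suppose that each slot $t$ has a spanning graph $G_t\subseteq\mathcal E$ that is a disjoint union of blocks and isolated *padding edges*, and that every block is used in exactly one slot. We say that the instance *encodes* the system if the following hold.

- **(E1)** For all $\omega\ge0$, $\Lambda(\omega)$ is at least $\sum_t\sum_{e\notin G_t}\omega_e^t$. It is also at least the absolute difference between the two weights of any link.
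- **(E2)** $\Lambda$ vanishes at every $0$-weighting, extended by $1$ on padding edges and by $0$ elsewhere.

**Lemma 6.** *Suppose that an instance encodes a system with an exact solution. Let $0<\eta\le1/100$, $0<\theta\le\eta^2/(\gamma Tm)$, $\alpha=\lambda_0\theta$, and $\beta=\gamma$. Then all degrees of $w^*/\theta$ are within $\eta/2$ of $1$, and its restriction to the blocks is an $\eta$-weighting.*

*Proof.* Let $\psi(y):=y-1-\log y\ge0$. Since $\mathcal R$ is positively homogeneous,
$$F(\theta\omega)/\theta=\text{const}+\Lambda(\omega)+\lambda_0\sum_{t,i}\psi\big(d_i^t(\omega)\big)+\gamma\theta\|\omega\|_2^2.\tag{14}$$
By Lemma 5 and (E2), some $\omega^0$ has unit degrees and $\Lambda(\omega^0)=0$. Its entries are at most $1$ and sum to $Tm/2$, so $\gamma\theta\|\omega^0\|_2^2\le\eta^2/2$. Hence, at $w^*/\theta$, each of the last three terms of (14) is at most $\eta^2/2$.

We have $\psi(y)\ge(y-1)^2/4$ on $(0,2]$ and $\psi(y)>1/4$ for $y\ge2$. This gives the bound on the degrees. By (E1), deleting the weights outside the graphs $G_t$ changes each degree by at most $\eta^2/2$, and the two weights of a link differ by at most $\eta^2/2$. ∎

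### C. Two Signals Suffice

**Proposition 2.** *Every elementary system with $N$ equations is encoded, with $\lambda_0=29$, by an $\ell_1$ instance with $T=2$, $\gamma=56$, $m=O(N)$, and one signal in $\{0,\dots,20m\}^m$ per slot. Any candidate set containing $G_1\cup G_2$ may be used, and $|G_1\cup G_2|\le3m$. Under the hypotheses of Lemma 6, $w^*$ is supported on $G_1\cup G_2$.*

*Proof.* For $t\in\{1,2\}$, number the blocks of kind $t$ consecutively, and let $G_t$ be their union. There are at most $m/2$ links and fewer than $m$ steps of each kind. Define
$$x_i^t:=20\cdot(\text{number of the block of kind }t\text{ containing }i)+(\text{position of }i\text{ in that block}).$$

For $e=\{i,j\}$, put $\Delta_t:=|x_i^t-x_j^t|$ and $u:=\min\{\omega_e^1,\omega_e^2\}$. The contribution of $e$ to $\Lambda$ is
$$\begin{aligned}\Lambda_e&=\sum_{t=1}^2(2\Delta_t^2-58)\,\omega_e^t+56\,|\omega_e^1-\omega_e^2|\\&=2(\Delta_1^2+\Delta_2^2-58)\,u+2\sum_{t=1}^2(\Delta_t^2-1)(\omega_e^t-u).\end{aligned}\tag{15}$$

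We have $\Delta_t\ge1$, with equality exactly when $e$ is a step of $G_t$. If $i$ and $j$ lie in different blocks of kind $t$, then $\Delta_t\ge11$. If they share both blocks, then (B2) and (B3) show that $\Delta_1^2+\Delta_2^2$ equals $3^2+7^2=58$ for a link and $82$ for a free pair.

So the three coefficients in the last line of (15) are nonnegative even integers. The coefficient of $u$ vanishes exactly on links, and that of $\omega_e^t-u$ vanishes exactly on steps of $G_t$. Hence $\Lambda_e\ge2\omega_e^t$ whenever $e\notin G_t$, and $\Lambda_e\ge2|\omega_e^1-\omega_e^2|$ whenever $e$ is a link. This proves (E1). No pair is a step in both slots, so (E2) also follows from (15).

Finally, let $\omega=w^*/\theta$, and suppose that $e=\{i,j\}\notin G_1\cup G_2$ has $(\omega_e^1,\omega_e^2)\ne0$. Multiply these two weights by a common factor. The derivative of (14) with respect to that factor, at the value $1$, is at least
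$$\Lambda_e+29\sum_t\omega_e^t\big(\psi'(d_i^t(\omega))+\psi'(d_j^t(\omega))\big).$$
Here $\Lambda_e\ge\omega_e^1+\omega_e^2$, and $29|\psi'|<1/2$ at every degree by Lemma 6. The derivative is therefore positive, which contradicts optimality. ∎

### D. Completing the Equivalence

The next two propositions are proved in Appendices G and H.

**Proposition 3.** *Every elementary system with $N$ equations is encoded, with $\lambda_0=992$, by a structured instance with $m=72$, all pairs allowed, $\gamma=8$, $T=O(N)$, and a temporal graph of maximum degree at most three. Each slot has a constant number of signals, with entries in $\{0,\pm1\}$.*

**Proposition 4.** *An instance of (1) with any of the regularizers (2)–(4) can be solved in time $\tilde O(\sigma)$ plus the time to solve one LP of size $O(\sigma L^2)$ and precision $O(L)$.*

*Proof of Theorem 3 and Corollary 1.* Proposition 4 shows that statement 1 implies statement 2, which contains statements 3 and 4.

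Now assume statement 3 or 4. Encode each system from Lemma 4 by Proposition 2 or 3, respectively. Both constructions take time $\tilde O(N)$. Choose $\eta$ and $\theta$ in Lemma 6 as sufficiently small powers of two, both $2^{-O(L)}$, and compute $w^*$ to accuracy $\theta\eta$. This requires precision $O(L)$. If the system has an exact solution, then we obtain an $\eta$-weighting up to an error $\eta$ in each weight. Lemma 5 then yields the required approximate solution. This proves statement 1.

For the corollary, use Proposition 2 with all pairs allowed. If the system has an exact solution, then $s\le3m=O(NL)$. A call that exceeds the corresponding time bound can be stopped and treated as a failure. ∎

## V. Conclusion

The models unified in [1] share a local convergence guarantee, but their global complexity is governed by different problems. The static model is a flow problem. For a bounded number of signals, it can be solved in time almost linear in the size of the learned graph. The same is true of the Tikhonov model when $\gamma/\beta$ is bounded. With $\ell_1$ coupling, two signals already express every bounded LP.

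Two cases remain open. We do not know whether the dependence on $\gamma/\beta$ can be removed for the Tikhonov model. We also do not determine the exponent of the chain model (3) with all pairs allowed, measured against $Tm^2$. In that setting, Corollary 1 shows only that almost-linear time would imply almost-quadratic time for LP.

## Appendix

### A. Proof of Lemma 1

Multiply (6) by $w_e^{*t}$ and sum. Since $g^\top w^*\ge\mathcal R(w^*)-\mathcal R(0)\ge0$, we get
$$2\beta\|w^*\|_2^2\le\alpha Tm+\|c\|_2\|w^*\|_2.$$
As $Tm\le2\sigma$, this gives $\|w^*\|_2\le2^{O(L)}$. The degrees and the entries of $g$ are then at most $2^{O(L)}$ in magnitude. For any candidate pair $e\ni i$, (6) gives $\lambda_i^t\le c_e^t+2\beta w_e^{*t}+g_e^t\le2^{O(L)}$. Hence $d_i^t(w^*)=\alpha/\lambda_i^t\ge2^{-O(L)}$. ∎

### B. Proof of Proposition 1

Let $\eta\le2^{-H}$ be a power of two. Call a circulation a *grid circulation* if its values are multiples of $\eta$. By integrality of circulation polytopes, some feasible grid circulation is within $\eta$ of the optimal one on every arc. The arc costs are $2^{O(L)}$-Lipschitz on their intervals. So a best feasible grid circulation $f^\circ$ satisfies $\Phi(f^\circ)\le\min\Phi+2^{O(L)}\eta$. We take $\eta=2^{-O(L)}$ small enough for (7).

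Let $f$ be a feasible grid circulation. For an arc $a$, let $\phi_a(y)$ be the change in its cost when $y$ is added to $f_a$. Let $\hat\phi_a$ be the piecewise linear interpolant of $\phi_a$ with breakpoints at $0$, at the ends of the feasible interval, and at the points $\pm2^k\eta$, $k\ge0$, in that interval. It is convex, has $O(L)$ pieces, and satisfies $\hat\phi_a\ge\phi_a$.

For a feasible multiple $y\ne0$ of $\eta$, there is a breakpoint $y'$ with $1/2\le y'/y\le1$. Both functions are convex and vanish at $0$, so
$$\hat\phi_a(y/2)\le\frac{y}{2y'}\,\phi_a(y')\le\frac12\phi_a(y).\tag{16}$$

Minimizing $\sum_a\hat\phi_a(y_a)$ over circulations $y$ is a linear minimum-cost flow problem with one arc for each piece. Its capacities are multiples of $\eta$. Round the slopes to $O(L)$ bits, so that the cost of every feasible flow changes by at most a prescribed $\epsilon=2^{-O(L)}$. After scaling to integers, Fact 1 gives an optimal grid solution $y$ of the rounded problem. By convexity, any way of splitting $y_a$ among the pieces has unrounded cost at least $\hat\phi_a(y_a)$.

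Comparing $y$ with the circulation $(f^\circ-f)/2$ and using (16), we obtain
$$\Phi(f+y)-\Phi(f^\circ)\le\tfrac12\big(\Phi(f)-\Phi(f^\circ)\big)+2\epsilon.$$
Start from the circulation given by $w\equiv1$, whose gap is at most $2^{O(L)}$. After $O(L)$ rounds, (7) gives the required accuracy. Each round has $O(|\mathcal E|L)$ arcs and $O(L)$-bit data. ∎

### C. Proofs of Lemmas 2 and 3

*1) Lemma 2:* The counted points lie within distance $12\sqrt h$ of $x_j^t$. Six halvings cover them by $2^{6\delta}$ balls of radius at most $\sqrt h/4$. Two points in one such ball have cost at most $h/2$. If a ball contains $k$ counted nodes and $i$ is one of them, then $\nu\ge\varphi_i^t(h)\ge(k-1)h^2/2$. Thus $k\le1+2\nu/h^2$. ∎

*2) Lemma 3:* Put $\mu:=\min_t\lambda_j^t$ and $K:=18CT\kappa$. In a slot attaining this minimum, node $j$ has degree $\alpha/\mu$. By (11),
$$\frac{\nu}{\kappa\mu}=\frac{2\alpha\beta}{\mu}\le\sum_i\max_t\,(r_{ij}^t)_+,\tag{17}$$
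where the sum is over the $s_j$ neighbors of $j$. For each $i$, choose a maximizing slot $t$. We divide the terms into three groups.

- If $\lambda_i^t,\lambda_j^t\le K\mu$, then the term is at most $2K\mu$. These terms total at most $2K\mu s_j$.
- The terms with $\lambda_j^t>K\mu$ total at most $T\nu/(K\mu)$, by (10) at node $j$.
- In the remaining terms, $\lambda_j^t\le K\mu<\lambda_i^t$.

To bound the third group, fix $t$ and $h=2^\ell K\mu$ with $\ell\ge0$, and consider the nonzero terms with $h<\lambda_i^t\le2h$. They satisfy $c_{ij}^t<3h$ and $\varphi_i^t(h)\le\varphi_i^t(\lambda_i^t)\le\nu$. By Lemma 2, there are at most $C(1+\nu/h^2)$ of them. Each is at most $3h$, and by (10) at node $i$, each is also at most $\nu/h$. Their sum is therefore at most
$$C(1+\nu/h^2)\min\{3h,\nu/h\}\le4C\nu/h.$$
Summing over $\ell$ and $t$ bounds the third group by $8CT\nu/(K\mu)$.

Substituting into (17) gives
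$$\frac{\nu}{\kappa\mu}\le2K\mu s_j+\frac{9CT\nu}{K\mu}=2K\mu s_j+\frac{\nu}{2\kappa\mu}.$$
Hence $\nu/\mu^2\le4K\kappa s_j=72CT\kappa^2s_j$. Since $\lambda_j^t\ge\mu$ for every $t$, the lemma follows. ∎

### D. The Neighbor Lists

We use a standard hierarchy of nets (cf. [22]). At level $h=\varrho^2$, we partition the nodes into clusters. Each cluster has a member as its center, and all its members are within distance $\varrho$ of that center. Distinct centers are more than $\varrho$ apart. Each cluster lists the clusters, including itself, whose centers are within $4\varrho$ of its own. We start from a single cluster at a sufficiently large radius $2^{O(L)}$.

To pass from $\varrho$ to $\varrho/2$, process the nodes in turn. A node joins an existing new center within distance $\varrho/2$ if there is one, and otherwise becomes a new center.

Two nodes within distance $2\varrho$ have old centers within distance $4\varrho$. So both this search and the construction of the new lists need only examine new centers that lie in the listed old clusters. These centers lie in a ball of radius $6\varrho$ and are more than $\varrho/2$ apart, so there are $2^{O(\delta)}$ of them. Each level thus takes $2^{O(\delta)}m$ distance evaluations.

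A query $(i,h)$ returns the members of the clusters listed by the cluster of $i$. They include every node within distance $\varrho$ of $i$, that is, every $j$ with $c_{ij}\le2h$. All of them are within distance $6\varrho$ of $i$, so they satisfy $c_{ij}\le72h$.

### E. Proof of Lemma 4

We bisect on a threshold $\vartheta$ with $O(L)$ bits. Append the row $q^\top z\le\vartheta$ and scale it to have integer coefficients. Turn each row into an equation by adding a slack variable in $[0,1]$ with a sufficiently large coefficient $2^{O(L)}$. Represent constants by a variable constrained to equal $1$.

Move the negative terms to the other side, and divide by $2^K$, where $K=O(L)$ is large enough that the coefficients on each side sum to at most $1$. After binary expansion, each side is a sum of terms $2^{-\ell}z_j$ with $0\le\ell\le K$.

Introduce variables with $z_{j,\ell}+z_{j,\ell}=z_{j,\ell-1}$, where $z_{j,0}$ denotes $z_j$. Introduce also a variable $z_0$ with $z_0+z_0=z_0$, and use it as the only term of any empty side. Form the partial sums of each side, starting from $z_0$, and let the two sides of a row end in the same variable. This is an elementary system with $O(NL)$ equations. It has an exact solution whenever $\vartheta$ is at least the optimal value.

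In an $\eta$-solution, $z_0\le\eta$, and $|z_{j,\ell}-2^{-\ell}z_j|\le\eta$ by induction on $\ell$. So each original inequality is violated by at most $2^KO(NL)\eta$, which is at most $2^{-L-1}$ for a suitable $\eta=2^{-O(L)}$.

We test this bound on every returned point. A failed call certifies that $\vartheta$ is below the optimal value. After $O(L)$ bisection steps, we hold a verified point for a threshold at most $2^{-L-1}$ above the optimal value. This point solves the LP. ∎

### F. Proof of Lemma 5

Let $z$ be an exact solution. Give every link of the variable $z_a$ the weight $1-z_a$. Give the steps in the fans, twins, and rings of that variable the weight $z_a$. In a sum block, give the steps $\{0,1\}$ and $\{7,8\}$ the weight $z_a$, and the steps $\{1,2\}$ and $\{8,9\}$ the weight $z_b$. Give the steps in unit and anchor blocks the weight $1$. All degrees then equal $1$.

Conversely, take an $\eta$-weighting. For a link $e$, let $\rho(e)\in[-\eta,1]$ be one minus its weight in its block of kind 1. In a fan, twin, or ring, each node meets exactly one link and one step, and any two links are joined by a step. Hence the values of $\rho$ on two links of such a block differ by at most $4\eta$. These blocks connect all links of a given variable, so their values of $\rho$ agree up to $O(N\eta)$.

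In a sum block, the degree conditions at positions $0,1,2$ give
$$|\rho(X_{o_a,p})+\rho(X_{o_b,p})-\rho(X_{o_c,p})|\le3\eta.$$
In a unit block, those at positions $0,1$ give $|\rho(X_{o,p})-1|\le2\eta$. Clipping changes each value by at most $\eta$. So every equation holds up to $O(N\eta)$. ∎

### G. Proof of Proposition 3

Create one slot for each block, and join two slots in $\mathcal M$ when their blocks meet. By (B1), the maximum degree is at most three.

Color the nodes so that distinct nodes in equal or adjacent blocks receive different colors. A node lies in two adjacent blocks, each of which has at most two further neighbors. It therefore conflicts with at most $35$ nodes, and greedy coloring uses at most $36$ colors.

The $72$ vertices of the instance are the colors $k\in[36]$ and their copies $k'$. To form $G_t$, draw block $t$ on the colors of its nodes and add padding edges as follows. Join each unused color $k$ to $k'$. Pair up the copies of the used colors, which is possible because their number is even.

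Every padding edge contains a copy, and no block edge does. By the coloring and (B2), an edge common to $G_t$ and $G_u$, for adjacent $t$ and $u$, is therefore either a padding edge in both or their shared link. Here we use that a free pair is not an edge of its unit block.

Define
$$k_e^t:=\begin{cases}3-\#\{u:\{t,u\}\in\mathcal M,\ e\notin G_u\},&e\in G_t,\\7,&e\notin G_t.\end{cases}$$
For each pair $e=\{i,j\}$, put into slot $t$ a total of $k_e^t$ copies of the signal $\mathbf e_i-\mathbf e_j$ and $7-k_e^t$ copies of $\mathbf e_i+\mathbf e_j$, where the $\mathbf e_i$ are standard basis vectors. These signals contribute $4k_e^t$ to $\|x_i^t-x_j^t\|_2^2$. Each of the $140$ other pairs that meet $e$ contributes $7$. Thus $c_e^t=8k_e^t+1960$, and
$$\Lambda(\omega)=8\sum_{t,e}(k_e^t-3)\,\omega_e^t+8\sum_{\{t,u\}\in\mathcal M}\|\omega^t-\omega^u\|_1 .$$

For adjacent $t,u$ and $e\in G_t\setminus G_u$, use $|\omega_e^t-\omega_e^u|\ge\omega_e^t-\omega_e^u$. The terms $\omega_e^t$ exactly cancel the negative coefficients in the first sum. A weight $\omega_e^u$ with $e\notin G_u$ has coefficient $32$ in that sum and loses at most $24$. Hence
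$$\Lambda(\omega)\ge8\sum_t\sum_{e\notin G_t}\omega_e^t+8\sum_{\{t,u\}\in\mathcal M}\ \sum_{e\in G_t\cap G_u}|\omega_e^t-\omega_e^u|,$$
with equality when each $\omega^t$ is supported on $G_t$. This proves (E1) and (E2). ∎

### H. Proof of Proposition 4

We use a folding construction for the parabola, similar to those in [23], [24]. For affine expressions $\xi$ and $y$, let $\mathrm{Sq}(\xi,y)$ be the following linear system in new variables $a_0,\dots,a_{K-1}\in[0,1]$:
$$a_0\ge\pm\xi,\qquad a_{k}\ge\pm(2a_{k-1}-1)\ \ (1\le k<K),\qquad y\ge\sum_{k<K}4^{-k}\big(a_k-\tfrac14\big).$$
We iterate the identity $a^2=a-\frac14+\frac14(2a-1)^2$ to obtain two facts.

- If $|\xi|\le1$ and $\xi^2\le y$, then the system is feasible. Indeed, it suffices to choose each $a_k$ in turn as small as possible.
- If each inequality is violated by at most $\eta$, where $4^{-K}\le\eta\le1$, then $\xi^2\le y+6\eta$. This follows by using $(a_k+\eta)^2\le a_k^2+3\eta$ at each step.

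Restrict the weights to $[0,2^H]$. Replace each absolute value in $F$ by an epigraph variable. Write each square in $F$ as $4^H\xi^2$ with $|\xi|\le1$, and replace it by $4^Hy$, where $y\in[0,1]$ is subject to $\mathrm{Sq}(\xi,y)$.

For each logarithm, let $v:=2^{-H}d_i^t(w)$ and impose $2^{-2H}\le v\le1$. Put $u_0:=v$, and introduce $u_1,\dots,u_J\in[0,1]$ subject to $\mathrm{Sq}(u_{k+1},u_k)$. Replace $-\log v$ by $2^J(1-u_J)$. We ignore the additive constant caused by scaling the degrees.

By Lemma 1, $w^*$ extends to a feasible point with $u_k=v_k:=v^{2^{-k}}$. Since $2^J(1-v_J)\le-\log v$, the optimal value of the LP is at most $F(w^*)$.

Now take a point that violates each inequality by at most $\eta\le2^{-2H-1}$. Then all $v_k$ lie in $[2^{-2H-1},2]$. Put $\eta':=6\eta\,2^{2H+1}$. If $u_k\le v_k(1+\eta')$, then
$$u_{k+1}^2\le u_k+6\eta\le v_k(1+2\eta')\le v_{k+1}^2(1+\eta')^2.$$
By induction, $u_J\le v_J(1+\eta')$. For $2^J\ge|\log v|$, the inequality $1-e^{-x}\ge x-x^2$ on $[-1,1]$ then gives
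$$2^J(1-u_J)\ge-\log v-2^{-J}\log^2v-2^{J+1}\eta'.$$

Consequently, if the point is also within $\eta$ of optimal for the LP, then
$$F(w)\le F(w^*)+2^{O(L)}\big(2^{-J}+2^J\eta\big),$$
where the implied constant does not depend on $J$, $K$, or $\eta$. Choose $J=O(L)$, then $\eta=2^{-O(L)}$, and then $K=O(L)$, so that the error term is at most $\beta4^{-L}$. By (5), $w$ solves the instance.

After rescaling the variables to $[0,1]$ and clearing denominators, the LP has size $O(\sigma L^2)$ and precision $O(L)$. ∎
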